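# Exponents of Model Selection Error Rates in Nonparametric vs. Parametric Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information criteria are usually justified by showing that their model selection error rates vanish. We find the exponential speed at which they vanish when the number of parameters $J$ of one candidate grows with the sample size $n$ and the penalty per parameter stays above $1/2$ by a fixed margin. The first result is a large deviation version of Wilks' theorem. It covers exponential families with arbitrary bounded basis functions, small leverage, small approximation bias and a bound on the fitted log-density. The probability of rejecting a true smaller model then has the exponent of a chi-square tail, with an explicit correction for bias. For splines with a polynomial bound, and for AIC or BIC, this holds whenever $J=o(n/\log^2 n)$. The second result shows what happens without the bound. For logspline densities of degree two or more, with equally spaced knots, a smooth positive true density and $J=o(n/\log n)$, the exponent is the smaller of the chi-square exponent and $\kappa n/J$, where $\kappa$ is explicit. There is therefore a phase transition near $J=\sqrt n$, beyond which the penalty has no effect on the exponent.

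Keywords: Information criteria, Large deviations, Log spline model, Model selection error rate, Wilks' theorem.

## 1 INTRODUCTION

The error rate of a model selection criterion is the probability that it picks the wrong candidate. For candidates of fixed dimension, the size of this probability is well understood; see Haughton (1989), Chambaz (2006), and the large deviation theory of Hoeffding (1965) and Efron and Truax (1968). Joo, Casella and Wells (2006) raised the question for a parametric model competing with the logspline model of Stone (1990, 1991), whose dimension $J$ increases with $n$. They gave sufficient conditions for the error rate to vanish when $J=o(n^{1/2-\delta})$, and compared AIC, BIC, HQ and RIC by simulation. The size of the error rate was left open.

The limit distribution of the likelihood ratio, known in growing dimension from Portnoy (1988) and Fan, Zhang and Zhang (2001), does not answer this question. The penalty lies at least a multiple of $\sqrt J$ standard deviations above the mean, so an error is a large deviation. Tail inequalities for likelihood ratios are given by Wong and Shen (1995), Spokoiny (2012), Agrawal (2020) and Chardon, Pathak and Zhivotovskiy (2026). The usual route to an exact exponent, however, is a quadratic expansion of the log-likelihood, valid at every parameter value that can cause an error. For splines such an expansion needs $J^2/n\to0$. Beyond that range we know of exact exponents only in models with special structure, such as normal models and multinomials (Kallenberg 1985, Quine and Robinson 1985).

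This paper has two main results.

1) The chi-square exponent is valid far beyond the range of the quadratic expansion, for any bounded basis with small leverage and any fixed design. The fitted log-density must be bounded, but the bound may be as large as a power of $n$. The smaller model may be a parametric model that is not nested in the larger one, or a nested model of growing dimension.

2) For the criterion of Joo et al. (2006), which maximizes the logspline likelihood without any bound, the chi-square exponent eventually fails. A few nearly empty knot intervals become the most likely cause of an error. We find the exact exponent for logspline densities, and its order for the doubly flexible response model.

**Example 1** *Truncated normal vs. cubic logspline*

Let the data be uniform on $[0,1]$. Let $\mathcal M_2$ consist of the densities with a quadratic logarithm, and let $\mathcal M_1$ be the cubic logspline model with equally spaced knots. If $J\to\infty$ and $J=o(n/\log n)$, then AIC selects $\mathcal M_1$ with probability

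$$\exp\left[-(1+o(1))\min\left\{\frac{1-\log 2}{2}\,J,\ \frac{3n}{J}\right\}\right].$$

The exponent increases until $J\approx4.42\sqrt n$ and decreases afterwards. If the oscillation of the fitted log-density is required to be at most $n^{10}$, the term $3n/J$ disappears for all $J=o(n/\log^2n)$.

Section 2 describes the models. Section 3 contains the general theorem, and Section 4 treats unrestricted logspline models. Complete proofs are in the Appendix.

## 2 LOG SPLINE MODELS

Let $y_1,\dots,y_n$ be independent responses at fixed predictors $x_1,\dots,x_n$. Their true pdf with respect to a probability measure $\mu$ is $f(y|x)=\exp\{s_*(x,y)\}$. A bounded function $s$ defines the pdf

$$p_s(y|x)=\frac{e^{s(x,y)}}{\int e^{s(x,y')}\mu(dy')}.\tag{1}$$

Candidate $\mathcal M_k$ lets $s$ range over a subset $\Theta_k$ of a linear space $V_k$ of bounded functions. Two functions are identified if, at each $x_i$, their difference does not depend on $y$. Let $J_k=\dim V_k$ and $J=J_1$. Unless stated otherwise, all of these objects may depend on $n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

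We use two norms,

$$\|s\|^2=\sum_{i=1}^n \mathrm{Var}_f\{s(x_i,y_i)\},\qquad \mathrm{osc}(s)=\max_i\ \sup_{y,y'}|s(x_i,y)-s(x_i,y')|.$$

The first comes from an inner product $\langle\cdot,\cdot\rangle$. Let $\Pi$ be the orthogonal projection on $V_1$, and measure the approximation bias by

$$r=s_*-\Pi s_*,\qquad b=\|r\|^2/2.$$

The maximal leverage of $V_1$ is

$$h=\sup_{0\ne s\in V_1}\mathrm{osc}(s)^2/\|s\|^2.$$

Let $\varphi_1,\dots,\varphi_m$, with $m\ge3$, be linear functionals on $V_1$ such that $\max_j|\varphi_j(s)|\le \mathrm{osc}(s)\le2\max_j|\varphi_j(s)|$. Our conditions on the basis involve only

$$\omega=h\log m .$$

**Example 2** *Logspline density and response models*

Let $\mu$ be Lebesgue measure on $[0,1]$, divided into $K$ equal cells. In the *density model* there is no predictor, $V_1$ consists of the splines of degree $d$ with simple knots at the cell boundaries, and $J=K+d-1$. In the *doubly flexible model*, $x_i=(i-\frac12)/n$, and $V_1$ is the tensor product of two such spaces with $d\ge2$, so that $J\asymp K^2$. In both models we take $V_2$ to be a fixed finite dimensional space of twice continuously differentiable functions, and $f$ to be fixed, continuous and positive.

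Suppose $J\to\infty$ and $J=o(n)$. Equivalence of norms for polynomials on a cell gives $h\le CJ/n$. By Markov's inequality for polynomials, differences of values at $O(J)$ grid points can serve as the $\varphi_j$. Each function in $V_2$ is uniformly within $O(1/J)$ of a spline (de Boor 2001). If $s_*\in V_2$ and $s'$ is such a spline, then $\mathrm{osc}(r)\le \mathrm{osc}(s_*-s')+\sqrt h\,\|s_*-s'\|$. Hence

$$\omega\le \frac{CJ\log J}{n},\qquad b\le \frac{Cn}{J^2},\qquad \mathrm{osc}(r)\le \frac C{\sqrt J},\qquad b\,\omega\to0.\tag{2}$$

**Example 3** *Logistic regression*

Take $y\in\{0,1\}$ and $s(x,y)=y\,x^T\beta$, with an arbitrary design. Then $h=\max_i x_i^T\mathcal I^{-1}x_i$, where $\mathcal I$ is the Fisher information of the sample, and we may take $m=n$.

## 3 ERROR RATES WHEN THE LOG-DENSITY IS BOUNDED

Let $\ell(s)=\sum_i\log\{p_s(y_i|x_i)/f(y_i|x_i)\}$ and $\Lambda_k=\sup_{s\in\Theta_k}\ell(s)$. Up to a term common to both models, an information criterion is

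$$IC^{\mathcal M_k}=\Lambda_k-a(n)J_k .$$

AIC has $a(n)=1$, BIC has $\frac12\log n$, and HQ has $\log\log n$. For RIC, $a(n)$ is the logarithm of the dimension of $V_1+V_2$. We select $\mathcal M_1$ when $IC^{\mathcal M_1}>IC^{\mathcal M_2}$. Following Joo et al. (2006), we separate two situations.

- *Case* (i): the true pdf is not in $\mathcal M_2$, and the error is to select $\mathcal M_2$.
- *Case* (ii): the true pdf is in $\mathcal M_2$, and the error is to select $\mathcal M_1$. We denote its probability by $e_n$.

The exponent depends on the penalty and the dimension in *Case* (ii), which is our main concern. *Case* (i) is settled at the end of Section 4. We allow two kinds of smaller model.

- **(P)** *Parametric, not necessarily nested.* The dimension $J_2$ is bounded and $\Theta_2$ is any subset of $V_2$. Uniformly in $s\in V_2$, $\mathrm{osc}(s)^2\le C\|s\|^2/n$ and $\|s-\Pi s\|\le o(1)\|s\|$.
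- **(N)** *Nested, of possibly growing dimension.* Here $V_2\subset V_1$, $\Theta_2=\Theta_1\cap V_2$ and $\limsup J_2/J_1<1$.

Condition (P) holds in Example 2, because $V_2$ is fixed and $\|s\|^2/n$ converges to a positive definite form on it.

Put $\nu=J_1-J_2$ and

$$I_n=\sup_{0\le t<1}\left\{t\,a(n)\,\nu+\frac\nu2\log(1-t)+t(1-t)\,b\right\}.\tag{3}$$

If $b=0$ and $a(n)>1/2$, then

$$I_n=\frac\nu2\left\{2a(n)-1-\log\big(2a(n)\big)\right\},\tag{4}$$

which is the exponent of $P\{\chi^2_\nu>2a(n)\nu\}$.

**Theorem 1** *Let $\Theta_1=\{s\in V_1:\mathrm{osc}(s)\le W\}$, where $W=W_n\ge \mathrm{osc}(s_*)+2$. Consider Case (ii) under (P) or (N). Suppose that*

$$J\to\infty,\qquad \liminf a(n)>\tfrac12,\qquad \mathrm{osc}(r)\to0,\qquad \{a(n)+b+\log W\}\,\omega\to0 .$$

*Then $\log e_n=-(1+o(1))\,I_n$.*

**Proof** The details are in Appendix A; the plan is as follows. No single quadratic approximates the log-likelihood on the relevant part of $\Theta_1$. That part can, however, be cut into pieces of small oscillation, whose number is negligible on the exponential scale. Each piece has its own quadratic approximation, and all of them have the same Hessian. Integration over the pieces bounds the moment generating function of $\Lambda_1-\Lambda_2$. The matching lower bound comes from a change of measure to a mixture of nearby distributions. ■

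**Remark 1** *Range of dimensions*

A uniform quadratic expansion in general calls for $a(n)Jh\to0$. Theorem 1 removes the factor $J$ at the price of logarithms. In Example 2, with $W$ any positive power of $n$, it applies to all four criteria when $J=o(n/\log^2n)$. In Example 3, with such a $W$ and bounded true linear predictors, it applies under (N) to all four criteria and every design with $h\log^2n\to0$.

**Remark 2** *AIC*

Joo et al. (2006) classify AIC as inconsistent because $a(n)$ does not diverge. Divergence is only a sufficient condition. In normal linear models with known variance, the chi-square law already shows that AIC rejects a much larger model with probability tending to one. Theorem 1 gives the exponent $\nu(1-\log2)/2$ whenever its conditions hold and $b=0$.

## 4 ERROR RATES IN UNRESTRICTED LOG SPLINE MODELS

We now take $\Theta_1=V_1$, as in the original definition of the criteria. For the density model of degree $d$, define

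$$\kappa=\min\left\{3f(0),\ 3f(1),\ (d+3)\min_{0\le y\le1} f(y)\right\}.$$

**Theorem 2** *Consider Case (ii) in Example 2, with $\Theta_1=V_1$, $J\to\infty$ and $\liminf a(n)>1/2$.*

*(a) In the density model with $d\ge2$, if $J=o(n/\log n)$, then*

$$-\log e_n=(1+o(1))\min\{I_n,\ \kappa n/J\}.$$

*(b) In the density model with $d\le1$, if $a(n)J=o(n/\log n)$, then $-\log e_n=(1+o(1))I_n$.*

*(c) In the doubly flexible model, if $J=o(n/\log^2n)$, then there are constants $0<c<C$ such that*

$$(1-o(1))\min\{I_n,\ cn/J\}\le-\log e_n\le(1+o(1))\min\{I_n,\ Cn/J\}.$$

**Proof** We sketch (a) and give the full argument in Appendix B. Three consecutive B-splines cover $d+3$ cells in the interior and as few as three at an end. Suppose these cells contain exactly one observation, at a point where all three B-splines are positive. Then the likelihood is almost surely unbounded. This event accounts for the term $\kappa n/J$.

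Conversely, suppose no such group of cells is nearly empty. The maximum likelihood estimate may still fail to exist, but the positive B-spline coefficients can be kept below a power of $n$. The negative ones then need only be known to small relative error, and the method of Theorem 1 applies. ■

**Corollary 1** *Under the conditions of Theorem 2(a), if $J/\sqrt n\to\infty$, then every criterion has $-\log e_n\sim\kappa n/J$. If $V_2$ consists of polynomials of degree at most $d$, the largest exponent attainable with $J\to\infty$ and $J=o(n/\log n)$ is given in Table 1.*

**Proof** The first statement holds because $I_n\ge cJ$. In the second, $b=0$, and we equate the increasing term (4) with the decreasing term $\kappa n/J$. ■

Table 1: Asymptotic exponents in *Case* (ii), with $c_0=(1-\log 2)/2$.

| Criterion | $I_n$ | Best $J$ | Largest exponent |
|---|---|---|---|
| AIC | $c_0J$ | $\sqrt{\kappa n/c_0}$ | $\sqrt{c_0\kappa n}$ |
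| HQ | $J\log\log n$ | $\sqrt{\kappa n/\log\log n}$ | $\sqrt{\kappa n\log\log n}$ |
| RIC | $J\log J$ | $\sqrt{2\kappa n/\log n}$ | $\sqrt{\kappa n(\log n)/2}$ |
| BIC | $J(\log n)/2$ | $\sqrt{2\kappa n/\log n}$ | $\sqrt{\kappa n(\log n)/2}$ |

**Remark 3** *A bound helps where a penalty cannot*

Take cubic logspline densities with $J\sim n^{2/3}$. No penalty, however large, gives an exponent above $(1+o(1))\kappa n^{1/3}$. By Theorem 1, AIC with the restriction $\mathrm{osc}(s)\le n^{10}$ has exponent $(1+o(1))c_0n^{2/3}$.

The other error has no such transition. The next result uses the classical argument behind Stein's lemma (compare Chambaz 2006), and we include it to complete the description.

**Theorem 3** *Consider Case (i) in Example 2, with $\Theta_1=V_1$ and a fixed compact $\Theta_2$. Let $J$ and $a(n)$ satisfy the conditions of the relevant part of Theorem 2, and let $a(n)J=o(n)$. Put*

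$$\Delta_n=\min_{s\in\Theta_2}\sum_i KL\{p_s(\cdot|x_i)\,\|\,f(\cdot|x_i)\}.$$

*Then $\log P(\text{select }\mathcal M_2)=-\Delta_n+o(n)$. Every selector that is consistent at each point of $\Theta_2$ has $\log P(\text{select }\mathcal M_2)\ge-\Delta_n-o(n)$.*

**Proof** This is proved in Appendix C. ■

## 5 SUMMARY

We have determined the exponents of the error rates of information criteria when one candidate has a growing number of parameters. With small leverage and a bound on the log-density, the chi-square approximation gives the correct exponent almost up to $J=n$. For unrestricted logsplines of degree two or more, it is correct only until the exponent reaches order $n/J$. After that, errors come from gaps in the data, and a larger penalty does not improve the exponent.

The results concern logarithms of probabilities and require bounded basis functions. Theorem 2 assumes equally spaced knots. We have not identified the constant that replaces $\kappa$ in the doubly flexible model.

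## APPENDIX

## A Proof of Theorem 1

Slicing by Hellinger distance is standard (Wong and Shen 1995). Reduction to a negligible number of simple pieces is in the spirit of Chatterjee and Dembo (2016). To count the pieces we use the following result, which Bourgain, Lindenstrauss and Milman (1989) applied in a similar way.

*Dual Sudakov inequality* (Pajor and Tomczak-Jaegermann 1986; Ledoux and Talagrand 1991, Section 3.3). Let $|\cdot|$ be a norm on a Euclidean space with standard normal vector $\Gamma$. A Euclidean ball of radius $\rho$ can be split into at most $\exp(C\rho^2E|\Gamma|^2/\epsilon^2)$ sets of $|\cdot|$-diameter at most $\epsilon$.

### A.1 Preliminaries

Let $z=a(n)\nu$ and $N=J+b+z$. A small fixed $t$ in (3) shows that $cN\le I_n\le N$. Restricting (3) to $t\le1-\epsilon$ loses at most $\epsilon N$, and on that interval the objective has derivative $O(N)$. Thus a fixed finite set of values $t\in(0,1)$ attains $I_n$ to within any prescribed multiple of $N$.

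Put $V_0=\{0\}$ under (P) and $V_0=V_2$ under (N). Let $V_\perp$ be the orthogonal complement of $V_0$ in $V_1$. Its dimension is $\nu+O(1)$. Keeping $z$ unchanged, we write $\nu$ for this dimension from now on. This changes $I_n$ by $o(N)$.

A standard normal vector $\Gamma$ in any subspace of $V_1$ satisfies

$$E\,\mathrm{osc}(\Gamma)^2\le4E\max_j\varphi_j(\Gamma)^2\le C\omega.\tag{5}$$

By rotational symmetry, if $u$ is uniform on the centered ball of radius $\rho$ in a subspace of dimension $k$, then

$$E\,\mathrm{osc}(u)^2\le C\omega\rho^2/k.\tag{6}$$

Write $g^\circ(x_i,y)=g(x_i,y)-E_f\,g(x_i,y_i)$, and define

$$S(g)=\sum_i g^\circ(x_i,y_i),\qquad F(s)=\sum_iKL(f\|p_s),\qquad H(s,s')=\sum_i\int(\sqrt{p_s}-\sqrt{p_{s'}})^2d\mu .$$

The $i$th terms are evaluated at $x_i$. Put $H(s)=H(s,s_*)$. Then $\sqrt H$ is a metric, $F$ is convex, $F(s_*)=0$, $F'(s_*)=0$, and

$$\ell(s)=S(s-s_*)-F(s).\tag{7}$$

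**Lemma 1** *Let $s,s',g$ be bounded functions.*

*(a) $\|s-s'\|^2\le C\{1+\mathrm{osc}(s-s')^2\}\{H(s)+H(s')\}$.*

*(b) Put $Q=F(s+g)-F(s)-F'(s)g$. If $\mathrm{osc}(g)\le\rho\le1$, then*

$$H(s,s+g)\le Q,\qquad \left|Q-\|g\|^2/2\right|\le C\rho\{\|g\|^2+H(s)\}.$$

*(c) $H(s,s+\tau g)$ is nondecreasing in $\tau\ge0$.*

**Proof** (a) Let $\lambda=\log(p_s/p_{s'})$. It differs from $s-s'$ by a function of $x$, and $|\lambda|\le \mathrm{osc}(s-s')$. Hence $\lambda^2\le\{1+\mathrm{osc}(s-s')^2\}\min(\lambda^2,1)$. Now write $\lambda=\log(p_s/f)-\log(p_{s'}/f)$, use $\min(\log^2u,1)\le C(\sqrt u-1)^2$, and integrate against $f$.

(b) We have

$$Q=\sum_iKL(p_s\|p_{s+g})=\int_0^1(1-\tau)\sum_i\mathrm{Var}_{p_{s+\tau g}}(g)\,d\tau .$$

The first equality gives the bound on $H$. Since $p_{s+\tau g}/p_s\in[e^{-\rho},e^\rho]$, each variance is within a factor $e^{\pm\rho}$ of $\mathrm{Var}_{p_s}(g)$. The standard deviation of $g$ under a pdf $p$ is the minimum of $\|(g-\alpha)\sqrt p\|_{L^2(\mu)}$ over $\alpha\in[\inf g,\sup g]$. The standard deviations under $p_s$ and $f$ therefore differ by at most $\rho\|\sqrt{p_s}-\sqrt f\|_{L^2(\mu)}$. It follows that

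$$\Big|\sum_i\mathrm{Var}_{p_s}(g)-\|g\|^2\Big|\le2\rho\|g\|\sqrt{H(s)}+\rho^2H(s),$$

which proves (b).

(c) At $x_i$, the logarithm of the Hellinger affinity is $\psi(\tau/2)-\psi(\tau)/2$, where $\psi(\tau)=\log E_{p_s}e^{\tau g}$. It is nonincreasing because $\psi$ is convex. ■

### A.2 The upper bound

We say that $\mathcal S\subset V_1$ has *property (E)* if the following holds for every fixed $\delta>0$, uniformly in $T\ge J$: the set $\{s\in\mathcal S:H(s)\le T\}$ can be split into $e^{o(T)}$ pieces of osc-diameter at most $\delta$.

**Proposition 1** *Consider Case (ii), with $J\to\infty$, $\liminf a(n)>1/2$, $\mathrm{osc}(r)\to0$ and $(1+b)\omega\to0$. Assume (P), or assume (N) with $\Theta_1$ as in Theorem 1. If $\mathcal S$ has property (E), then*

$$P\Big\{\sup_{\mathcal S}\ell>\Lambda_2+z-1\Big\}\le e^{-I_n+o(N)}.$$

**Proof** By Markov's inequality and the first paragraph of A.1, it suffices to show, for each fixed $t\in(0,1)$, that

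$$E\sup_{s\in\mathcal S}e^{t\{\ell(s)-\Lambda_2\}}\le(1-t)^{-\nu/2}e^{-t(1-t)b+o(J+b)}.\tag{8}$$

Fix a small $\delta>0$ and let $n$ be large. Constants in this proof may depend on $t$, but not on $\delta$ or $T$.

By (7), $Ee^{t\ell(s)}=e^{-R(s)}$, where

$$R(s)=tF(s)-F\{s_*+t(s-s_*)\}=-\sum_i\log\int p_s^tf^{1-t}d\mu\ \ge\ \min(t,1-t)H(s).\tag{9}$$

The inequality follows from $t\alpha+(1-t)\beta-\alpha^t\beta^{1-t}\ge\min(t,1-t)(\sqrt\alpha-\sqrt\beta)^2$.

*Step 1: from a supremum to an integral.* Let $U$ be $V_1$ or $V_\perp$, let $k=\dim U$, and put

$$\mathcal D_U=\{u\in U:\|u\|^2<k/t,\ \mathrm{osc}(u)<\delta\}.$$

By (6) and Stirling's formula, this symmetric set has volume $(2\pi e/t)^{k/2}e^{o(k)}$. Let $T\ge J$ and $H(s)\le CT$. Terms linear in $u$ average to zero over $\mathcal D_U$. So by (7) and Lemma 1(b), the average of $\ell(s+u)$ is at least $\ell(s)-k/(2t)-C\delta T$.

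Now let $\mathcal C$ be contained in a translate of $U$, with $H\le CT$ on $\mathcal C$. Jensen's inequality, followed by taking expectations, gives

$$E\sup_{\mathcal C}e^{t\ell}\le\Big(\frac t{2\pi}\Big)^{k/2}e^{C\delta T}\int_{\mathcal C+\mathcal D_U}e^{-R(s)}\,ds.\tag{10}$$

*Step 2: distant parameters.* Let $\mathcal C$ be one of the pieces of $\{s\in\mathcal S:T/2<H(s)\le T\}$ supplied by (E), and take $U=V_1$. By Lemma 1(a), $\mathcal C+\mathcal D_U$ lies in a ball of squared radius $CT$. Its volume is thus at most $(CT/J)^{J/2}$. For $s\in\mathcal C$ and $u\in\mathcal D_U$, Lemma 1(b) gives

$$H(s+u)\ge \tfrac12H(s)-H(s,s+u)\ge T/4-CJ-C\delta T.$$

For small $\delta$, (9), (10) and (E) bound the contribution of this whole slice to (8) by $e^{CJ-cT}$. Here we used $\Lambda_2\ge0$.

Sum over dyadic values of $T$. There is a constant $C_1$, depending only on $t$, such that the parameters with $H(s)>C_1(J+b)$ contribute at most $e^{-b}$. From now on $T=C_1(J+b)$.

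*Step 3: the bias.* We claim that

$$R(s)\ge t(1-t)b-C\delta T\qquad\text{if } s\in V_1\text{ and }H(s)\le CT.\tag{11}$$

If $\mathrm{osc}(s-s_*)\le\delta$, then Lemma 1(a,b) and (9) give $R(s)=t(1-t)\|s-s_*\|^2/2+O(\delta T)$. Since $\|s-s_*\|^2\ge2b$, the claim follows.

Otherwise, the segment from $\Pi s_*$ to $s$ contains a point $s'$ with $\mathrm{osc}(s'-\Pi s_*)=\delta/2$. Lemma 1(b) gives $H(\Pi s_*)\le Cb$, and Lemma 1(c) then gives $H(s')\le CT$. By Lemma 1(a),

$$\delta^2/4\le h\|s'-\Pi s_*\|^2\le ChT .$$

As $bh\to0$, we get $b\le\delta T$. Then (11) holds because $R\ge0$.

*Step 4: the smaller model.* Split $\{s\in\mathcal S:H(s)\le T\}$ by (E). Each piece lies in a ball of squared radius $CT$. Split it again by the dual Sudakov inequality and (5), using the norm $\max\{\mathrm{osc}(w),\mathrm{osc}(v)\}$ of $w+v$, where $w\in V_0$ and $v\in V_\perp$. We obtain $e^{o(T)}$ pieces. Each is contained in a set $s_0+\mathcal K_0+\mathcal K_\perp$ with $H(s_0)\le T$, where

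$$\mathcal K_\bullet=\{g\in V_\bullet:\mathrm{osc}(g)\le\delta,\ \|g\|^2\le CT\}.$$

Let $s_c$ minimize $F$ over the convex set $s_0+\mathcal K_0$. By Lemma 1(b), $H(s_c)\le CT$. Write a point of the piece as $s=s_c+w+v$, with $s_c+w\in s_0+\mathcal K_0$ and $v\in\mathcal K_\perp$. Minimality gives $F'(s_c)w\ge0$. The random terms in (7) cancel in the following expression, and Lemma 1(b) yields

$$\begin{aligned}\ell(s)-\ell(s_*+w)-\ell(s_c+v)&=F(s_*+w)+F(s_c+v)-F(s_c+w+v)\\&=-F'(s_c)w-\langle w,v\rangle+O(\delta T)\ \le\ C\delta T.\end{aligned}$$

Since $s_*+w\in\Theta_2$, we conclude that

$$\ell(s)-\Lambda_2\le\ell(s_c+v)+C\delta T.\tag{12}$$

*Step 5: a normal integral.* On the convex set $\mathcal K=\mathcal K_\perp+\mathcal D_{V_\perp}$ we have $\mathrm{osc}(v)\le2\delta$, $\|v\|^2\le CT$ and $H(s_c+v)\le CT$. Apply Lemma 1(b) to both occurrences of $F$ in (9). This is allowed because $H\{s_*+t(s_c-s_*)\}\le H(s_c)$ by Lemma 1(c). We find that $R(s_c+v)$ is within $C\delta T$ of a quadratic function whose Hessian is $t(1-t)$ times the identity.

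Let $v_0$ minimize this quadratic over the closure of $\mathcal K$. Convexity of $\mathcal K$ and (11) give

$$R(s_c+v)\ge t(1-t)\{b+\|v-v_0\|^2/2\}-C\delta T\qquad(v\in\mathcal K).$$

Inserting this in (10), with $U=V_\perp$, gives

$$E\sup_{v\in\mathcal K_\perp}e^{t\ell(s_c+v)}\le(1-t)^{-\nu/2}e^{-t(1-t)b+C\delta T}.$$

Use (12), sum over the pieces, and add the bound of Step 2. Since $\delta$ is arbitrary, (8) follows. ■

It remains to check (E) for $\Theta_1$. Consider a subset of $\{s\in\Theta_1:H(s)\le T\}$ with osc-diameter at most $\rho$. By Lemma 1(a), it lies in a ball of squared radius $C(1+\rho^2)T$. By the dual Sudakov inequality, it splits into at most $\exp\{C\omega T(1+\rho^{-2})\}$ sets of osc-diameter at most $\rho/2$.

Start with $\rho=2W$ and repeat until the diameter is at most $\delta$. The logarithm of the number of pieces is at most $C\omega T(\log W+\delta^{-2})=o(T)$. Hence $e_n\le e^{-I_n+o(N)}$.

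### A.3 The lower bound

Define $Z\in V_1$ and $Z_2\in V_2$ by requiring $\langle Z,g\rangle=S(g)$ on $V_1$ and $\langle Z_2,g\rangle=S(g)$ on $V_2$. Write $Z=Z_0+Z_\perp$ according to $V_0\oplus V_\perp$.

If $\mathrm{osc}(Z_2)\le1/2$, then $q=f(1+Z_2^\circ)$ is a pdf at each $x_i$, and $\sum_iE_qw^\circ=S(w)$ for $w\in V_2$. The inequality $E_qw^\circ-\log E_fe^{w^\circ}\le KL(q\|f)$ therefore gives

$$\Lambda_2\le\sum_iKL(q\|f)\le\{1+C\,\mathrm{osc}(Z_2)\}\|Z_2\|^2/2.\tag{13}$$

Fix $\epsilon\in(0,1)$. Let $t=t_n\in(0,1)$ solve

$$\frac{\nu}{2(1-t)}+(2t-1)b=z+\epsilon N,\tag{14}$$

and put $\sigma^2=t/(1-t)$. Then $\sigma^2\nu\le4N$, so $\sigma^2\omega\le C\{a(n)+b\}\omega\to0$. Choose $\delta_n\to0$ with $\sigma^2\omega/\delta_n^2\to0$, and draw $u$ uniformly from

$$\{u\in V_\perp:\|u\|^2\le\sigma^2\nu,\ \mathrm{osc}(u)\le\delta_n\}.$$

By (6), this set fills a fraction $1-o(1)$ of the ball. Hence $\|u\|^2=(1+o_p(1))\sigma^2\nu$, and $u$ has differential entropy $\frac\nu2\log(2\pi e\sigma^2)+o(\nu)$.

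Given $u$, draw independent responses from the pdfs $f\{1+(u-tr)^\circ\}$. Call their law $P_u$, and let $\bar P$ be the mixture over $u$. The density ratios tend to one uniformly. Thus, uniformly in bounded $g$,

$$E_uS(g)=\langle u-tr,g\rangle,\qquad \mathrm{Var}_uS(g)=(1+o(1))\|g\|^2.\tag{15}$$

*An error is likely under $\bar P$.* Given $u$, the vector $Z-u$ is a sum of independent centered vectors of norm at most $\sqrt h$. Its covariance is $1+o(1)$ times the identity. Hence $\|Z_\perp-u\|^2$ has mean $(1+o(1))\nu$ and variance $O(\nu)$. With (15), this gives

$$\|Z_\perp\|^2=\frac{\nu}{1-t}+o_p(N),\qquad\|Z_0\|^2=O_p(N),\qquad S(r)=-2tb+o_p(N).$$

Each $\varphi_j(Z-u)$ is a sum of independent centered terms bounded by $h$, with total variance at most $2h$. Bernstein's inequality and $h\log m\to0$ show that $\mathrm{osc}(Z)=o_p(1)$. In the same way $\mathrm{osc}(Z_0)=o_p(1)$. So $\Pi s_*+Z\in\Theta_1$ with probability tending to one, and (7) and Lemma 1(b) give

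$$\Lambda_1\ge\ell(\Pi s_*+Z)=\|Z\|^2/2-S(r)-b+o_p(N).$$

Next we show that $\Lambda_2\le\|Z_0\|^2/2+o_p(N)$. Under (N) this is (13), since $Z_2=Z_0$. Under (P), let $g$ be a unit vector of $V_2$. Then $E\langle u,g\rangle^2\le2\sigma^2=o(N)$ and $\langle r,g\rangle=\langle r,g-\Pi g\rangle=o(\sqrt N)$. By (15), $\|Z_2\|^2=o_p(N)$. Moreover $N=o(n)$, because $J\le nh$ and $b\le n\,\mathrm{osc}(r)^2$. Thus $\mathrm{osc}(Z_2)=o_p(1)$, and (13) applies again.

By (14), it follows that $\Lambda_1-\Lambda_2\ge z+\epsilon N-o_p(N)$. Therefore $\bar P(\text{select }\mathcal M_1)\to1$.

*The cost of $\bar P$.* Let $P$ be the true law of the data. Then

$$KL(\bar P\|P)=E\,KL(P_u\|P)-\mathrm{MI},$$

where MI is the mutual information between $u$ and the data. The first term is at most $\sigma^2\nu/2+t^2b+o(N)$. For the second, (15) gives

$$E\|u-tZ_\perp\|^2\le(1-t)^2\sigma^2\nu+(1+o(1))t^2\nu=(1+o(1))\,t\nu .$$

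The normal law has the largest entropy for a given second moment. So the conditional entropy of $u$ given the data is at most $\frac\nu2\log(2\pi et)+o(\nu)$, and $\mathrm{MI}\ge-\frac\nu2\log(1-t)-o(\nu)$. Using (14),

$$KL(\bar P\|P)\le t(z+\epsilon N)+\frac\nu2\log(1-t)+t(1-t)b+o(N)\le I_n+\epsilon N+o(N).$$

Finally, the data processing inequality gives, for every event $\mathcal A$,

$$\log P(\mathcal A)\ge-\{KL(\bar P\|P)+\log2\}/\bar P(\mathcal A).\tag{16}$$

Hence $\log e_n\ge-I_n-\epsilon N-o(N)$. Since $\epsilon$ is arbitrary and $I_n\asymp N$, Theorem 1 is proved. ■

## B Proof of Theorem 2

Let $B_1,\dots,B_{K+d}$ be the B-splines, and write $s=\sum_j\theta_jB_j$. We use these facts from de Boor (2001, Chapters IX and XI).

- The $B_j$ are nonnegative and sum to one. Also $s(0)=\theta_1$ and $s(1)=\theta_{K+d}$.
- $B_j$ is positive inside cells $\max(1,j-d),\dots,\min(K,j)$ and vanishes inside the others. We call $j$ *active* on those cells. The active B-splines on a cell form a basis of the polynomials of degree at most $d$.
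- A spline has no more sign changes than its coefficient sequence.

Up to scaling there are only finitely many configurations of B-splines on a cell. So on any cell where $j$ is active,

$$|\theta_j|\le C\sup_{\rm cell}|s|,\qquad B_j(y)\ge c\{K\,\mathrm{dist}(y,\text{knots})\}^d.\tag{17}$$

Here 0 and 1 count as knots.

For $d\ge2$, let $G_j$ be the support of $B_j+B_{j+1}+B_{j+2}$. It consists of $d+3$ cells away from the ends. Near the ends it has at least three cells, and exactly three for the first and last $j$. By continuity of $f$,

$$\gamma_n:=n\min_j\int_{G_j}f=(1+o(1))\,\kappa n/J,\qquad \gamma_n/\log n\to\infty .$$

### B.1 Lower bounds on the error rate

Enlarging $\Theta_1$ can only increase $e_n$. By (2) and Theorem 1 with a fixed $W$, we have $e_n\ge e^{-(1+o(1))I_n}$ along any subsequence on which $a(n)\omega\to0$. This covers (b). In (a) and (c), this bound is needed only when $I_n=O(n/J)$. In that case $a(n)=O(n/J^2)$, so $a(n)\omega=O(J^{-1}\log J)\to0$.

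Now let $d\ge2$ and fix $j$. The indices $j,j+1,j+2$ are all active on cell $\min(j,K)$. The Wronskian of these three B-splines vanishes at only finitely many points of that cell. Let $y_0$ be any other interior point of the cell. There is a combination $q$ of the three B-splines with

$$q(y_0)=q'(y_0)=0,\qquad q''(y_0)>0 .$$

For small $\epsilon>0$, the spline $q-\epsilon B_{j+1}$ has signs $+,-,+$ near $y_0$. It can have no third sign change, so $q\ge0$ everywhere. The coefficients of $B_j$ and $B_{j+2}$ in $q$ are both nonzero, since otherwise only one sign change would be possible. Hence $q$ vanishes identically on no cell of $G_j$, and $q>0$ almost everywhere on $G_j$.

Suppose that $y_0$ is the only observation in $G_j$, and put $s=\alpha B_{j+1}-\beta q$. Then $\sum_is(y_i)=\alpha B_{j+1}(y_0)$. For fixed $\alpha$, dominated convergence gives $\int e^s\to1-|G_j|$ as $\beta\to\infty$. Letting $\alpha\to\infty$ shows that $\Lambda_1=\infty$.

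Choose $j$ to attain $\gamma_n$. Let $\mathcal G$ be the event that $y_1$ is such a point $y_0$ and no other observation is in $G_j$. Then

$$P(\mathcal G)\ge \frac cK\Big(1-\frac{\gamma_n}n\Big)^{n-1}=e^{-(1+o(1))\gamma_n}.$$

Given $\mathcal G$, the observations remain independent. The total variation distances between their conditional and original laws sum to $O(n/J)=o(n)$. By (P), $\|Z_2\|^2=o_p(n)$ and $\mathrm{osc}(Z_2)=o_p(1)$. So (13) shows that $\Lambda_2<\infty$ with conditional probability tending to one. Therefore $e_n\ge e^{-(1+o(1))\gamma_n}$, whatever the penalty.

For (c), take $j=1$ and multiply $s(y)$ by $B_1(x)$. Only the observations with $x_i<1/K$ now have to avoid $G_1$. The same argument gives

$$e_n\ge (c/K)(1-C/K)^{n/K+1}\ge e^{-Cn/J}.$$

### B.2 The upper bound in the density model

Call a cell *occupied* if it contains $d+1$ observations at mutual distances at least $n^{-2}$. Let $\Omega$ be the event that

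1. every observation is at distance at least $e^{-n}$ from every knot, and
2. if $d\ge2$, every $G_j$ contains an occupied cell.

The first condition fails with probability at most $e^{-n/2}$. Divide $[0,1]$ into $n^2$ equal intervals. If $G_j$ has no occupied cell, its observations lie in at most $3d(d+3)$ of these intervals. So the second condition fails with probability at most

$$n^C(1-\gamma_n/n+Cn^{-2})^n=e^{-(1+o(1))\gamma_n}.\tag{18}$$

We construct a nonrandom set $\mathcal S$ with property (E) such that $\Lambda_1\le\max(0,1+\sup_{\mathcal S}\ell)$ on $\Omega$.

*Step 1: the positive coefficients.* Work on $\Omega$, and let $\ell(s)\ge0$. If the support of $B_j$ contains no observation, lowering $\theta_j$ increases $\ell$, while $\int e^s$ stays bounded away from zero. After lowering all such coefficients enough and normalizing, we may assume that they are nonpositive and that $\int e^s=1$. We show that $M=\max(1,\max_j\theta_j)$ is at most a fixed power of $n$.

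We have $s\le M$ and $\sum_is(y_i)\ge-Cn$, so $s(y_i)\ge-CnM$ for every $i$. If $j$ is active on the cell of $y_i$ and $\theta_j<0$, then $|\theta_j|B_j(y_i)\le M-s(y_i)$. By (17), every active coefficient on that cell satisfies $|\theta_j|\le Me^{Cn}$. The derivative of $s$ on the cell obeys a bound of the same form. Since $\int e^s=1$, it follows that

$$s\le Cn+\log M\quad\text{on every cell that contains an observation.}\tag{19}$$

Using $\sum_is(y_i)\ge-Cn$ once more, we get $|s(y_i)|\le Cn(n+\log M)$ for all $i$.

Put $A=n^{C_2}(1+\log M)$ for a large constant $C_2$. If $d\le1$, each positive $\theta_j$ is a value of $s$ on the closure of a cell that contains an observation. Hence $M\le A$ by (19).

Let $d\ge2$. Lagrange interpolation and (17) give $|\theta_j|\le A$ whenever $j$ is active on an occupied cell. Call the remaining indices *free*. Two free indices $j<j'$ cannot satisfy $2\le j'-j\le d$, because their supports would cover $G_j$. Thus a free index $j$ shares cells with at most one other free index, which is $j-1$ or $j+1$.

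We claim that a free $j$ with $1<j<K+d$ is the only free active index on some cell. This is clear if neither neighbor is free. Suppose that $j-1$ is free, so that $j+1$ is not. If $j\ge K$, the support of $B_{j+1}$ would lie in that of $B_j$, and $j+1$ would be free. Hence $j<K$, and cell $j$ has the required property. The case in which $j+1$ is free is symmetric.

On the cell just found, $s\ge\theta_jB_j-A$, and $B_j\ge c$ on its middle half. Since $\int e^s=1$, we get $\theta_j\le CA$. Finally, $\theta_1=s(0)$ and $\theta_{K+d}=s(1)$ are either nonpositive or bounded by (19).

In all cases $M\le Cn^{C_2}(1+\log M)$. Therefore $M\le W:=n^{C_3}$ for a constant $C_3\ge1$.

*Step 2: the negative coefficients.* Put $L=e^{2(d+1)W}$. Raise each coefficient below $-L$ to $-L$, and call the result $s'$. On the support of a B-spline whose coefficient was raised, $s'\le W-LB_j$. By (17),

$$\int_{\mathrm{supp}B_j}e^{-LB_j}\le CL^{-1/(d+1)}=Ce^{-2W}.$$

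Hence $\int e^{s'}\le1+Cne^{-W}\le1+1/(3n)$.

Next put $\eta=1/(3nW)$. Round each coefficient in $[-L,-W)$ upward to the grid

$$\mathcal R=\{-We^{k\eta}:k=0,1,\dots,\lceil\eta^{-1}\log L\rceil\},$$

which has at most $n^C$ points. The resulting spline $s''$ satisfies

$$s\le s''\le e^{-\eta}s'+(1-e^{-\eta})W .$$

By Jensen's inequality, $0\le\log\int e^{s''}\le1/n$. Thus $\ell(s'')\ge\ell(s)-1$, and $s''$ belongs to

$$\mathcal S=\Big\{s=\sum_j\theta_jB_j:\ \theta_j\in[-W,W]\cup\mathcal R,\ \ 0\le\log\int e^s\le\frac1n\Big\}.$$

*Step 3: property (E).* Choose $\bar\theta$ so that $\sum_j\bar\theta_jB_j\to\log f$ uniformly. For $s\in\mathcal S$, call $j$ *exceptional* if $|\theta_j-\bar\theta_j|>\delta/4$. Consider a cell on which an exceptional index is active. By (17) and Markov's inequality for polynomials, $|\log(p_s/f)|\ge c\delta$ on a fixed fraction of the cell. The cell therefore contributes at least $c\delta^2n/K$ to $H(s)$. So if $H(s)\le T$, there are at most $CTK/(\delta^2n)$ exceptional indices.

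Record these indices, and for each of them record which interval of a fixed partition of the line into intervals of length $\delta/2$ contains $\theta_j$. There are at most $n^C$ choices per index. Two splines with the same record differ by at most $\delta$ in oscillation. The logarithm of the number of records is at most

$$CTK\log n/(\delta^2n)=o(T).$$

This proves (E). Since $\Lambda_2\ge0$, Proposition 1 and (2) give

$$e_n\le e^{-(1+o(1))I_n}+P(\Omega^c).$$

Together with (18) and B.1, this proves (a). In (b), $P(\Omega^c)\le e^{-n/2}$ and $I_n=o(n)$, so (b) follows as well.

### B.3 The upper bound in the doubly flexible model

Divide the unit square into squares of side $1/(kK)$, where $k$ is a large constant. Let $\Omega'$ be the event that every square contains a point $(x_i,y_i)$. Then $P(\Omega'^c)\le CJe^{-cn/J}$.

Work on $\Omega'$, and suppose that $L=\sup|\partial s/\partial y|\ge n^3$. Since $p_s(\cdot|x)$ integrates to one, $\log p_s\le\log L+C$ everywhere. By Markov's inequality for polynomials, there is a square of side $c/K$ on which $\partial s/\partial y$ has constant sign and absolute value at least $L/2$.

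Cut this square into three equal strips according to $y$. If $k$ is large, the strip in which $s$ is lowest contains a data point $(x_i,y_i)$. At the same $x_i$, the function $s$ is higher by at least $cL/K$ throughout the opposite strip. Hence $\log p_s(y_i|x_i)\le-cL/K+\log(CK)$, and

$$\ell(s)\le-cL/K+Cn\log L<0 .$$

Since $\mathrm{osc}(s)\le L$, only functions with $\mathrm{osc}(s)\le n^3$ can cause an error on $\Omega'$. That set has property (E) by the end of A.2, because $\omega\log n\to0$. Proposition 1 gives

$$e_n\le e^{-(1+o(1))I_n}+CJe^{-cn/J}.$$

With B.1, this proves (c). ■

## C Proof of Theorem 3

Write $\Delta(s)=\sum_iKL(p_s\|f)$. Fix $\epsilon\in(0,1)$ and put $\tau=\sqrt\epsilon$. Choose $s_1,\dots,s_k\in\Theta_2$, not depending on $n$, so that every point of $\Theta_2$ is within $\epsilon$ of one of them in oscillation. For large $n$, each continuous function $s_j+\tau(s_*-s_j)$ is within $\epsilon$ of $V_1$.

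We have $|\ell(s)-\ell(s')|\le n\,\mathrm{osc}(s-s')$ and $a(n)J=o(n)$. So if $\mathcal M_2$ is selected, then for some $j$,

$$\ell\{s_j+\tau(s_*-s_j)\}\le\ell(s_j)+3\epsilon n .$$

The functions $\log(f/p_s)$, $s\in\Theta_2$, are uniformly bounded. By Hoeffding's lemma, the left side satisfies

$$(1-\tau)\ell(s_j)-\sum_i\log\int p_{s_j}^{1-\tau}f^\tau d\mu\ \ge\ (1-\tau)\ell(s_j)+\tau\Delta(s_j)-C\tau^2n .$$

Thus $\ell(s_j)\ge\Delta_n-C\sqrt\epsilon\,n$. Since $Ee^{\ell(s_j)}=1$, Markov's inequality gives

$$P(\text{select }\mathcal M_2)\le k\exp(-\Delta_n+C\sqrt\epsilon\,n).$$

Conversely, consider a selector that is consistent at every point of $\Theta_2$. Apply (16) with $\bar P$ equal to the law of the data under $p_{s_j}$. This gives

$$\log P(\text{select }\mathcal M_2)\ge-\min_j\Delta(s_j)-o(n)\ge-\Delta_n-C\epsilon n-o(n).$$

By Theorem 2, the information criterion is such a selector. Letting $\epsilon\to0$ proves both statements. ■
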